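\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{booktabs}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\poisdist}{\textsf{Pois}}
\newcommand{\expdist}{\textsf{Exp}}
\newcommand{\gammadist}{\textsf{Gamma}}
\newcommand{\unifdist}{\textsf{Unif}}
\newcommand{\normaldist}{\textsf{N}}
\newcommand{\betadist}{\textsf{Beta}}
\newcommand{\berndist}{\textsf{Bern}}
\newcommand{\tpa}{\textsf{TPA}}
\newcommand{\gpas}{\textsf{GPAS}}
\newcommand{\tilted}{\textup{\textsc{Tilted\_GPAS}}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{The cost of estimating a Poisson mean with a known relative error
distribution, to within one draw}
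\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huber's Gamma Poisson Approximation Scheme (\gpas{}) estimates the mean $\mu$ of
a stream of independent Poisson random variables, with a relative error whose
distribution is the same for all $\mu > 0$. This work gives lower bounds on the
expected number of draws used by any positive estimate with that property. The
bounds are not asymptotic, and they hold at each value of $\mu$ separately. No
such estimate that is unbiased and has variance at most that of \gpas{} saves
a full draw on average, at any $\mu$. For every $\epsilon,\delta \in (0,1)$, a
rescaled form of \gpas{} is likewise within one draw of the best such
$(\epsilon,\delta)$-approximation at every $\mu$. The condition on the error
distribution is needed: without it, a fixed fraction of the draws can be saved
at a chosen $\mu$ for $\delta = 0.01$ and small $\epsilon$. The method also gives
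sharp bounds for exponential rates and for normal means with known variance.
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent and identically distributed (iid) Poisson
random variables with unknown mean $\mu > 0$ (write $X_i \sim \poisdist(\mu)$).
Huber~\cite{huber2016} showed how to estimate $\mu$ so that the distribution of
the relative error is known in advance, which makes exact confidence intervals
available. The purpose here is to find how many draws any estimate of this kind
must use.

An estimate may use extra randomness, given as a variable
$U \sim \unifdist([0,1])$ that is independent of the draws.

\begin{definition}
An {\em estimate} consists of a stopping time $T$ for the filtration
${\cal F}_n = \sigma(U,X_1,\ldots,X_n)$, finite with probability 1 for every
$\mu > 0$, and an ${\cal F}_T$-measurable output $\hat\mu \in (0,\infty)$. It is
an {\em $(\epsilon,\delta)$-approximation} if
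$\prob_\mu(|\hat\mu/\mu - 1| > \epsilon) \leq \delta$ for every $\mu > 0$.
\end{definition}

\begin{definition}
An estimate is {\em pivotal} if the distribution of $\hat\mu/\mu$ under
$\prob_\mu$ is the same for all $\mu > 0$.
\end{definition}

The definition places no other restriction on the error distribution or on the
stopping rule. In particular, an estimate may be designed to run quickly at one
value of $\mu$ and be arbitrarily slow at the others.

Write $\gammadist(k,\lambda)$ for the Gamma distribution with shape $k$ and rate
$\lambda$. The Gamma Poisson Approximation Scheme (\gpas{}) of~\cite{huber2016}
amounts to placing $X_i$ uniform points in $(i-1,i]$ for each $i$. This builds a
Poisson process of rate $\mu$, whose $k$th point $P_k \sim \gammadist(k,\mu)$ is
found after $\lceil P_k \rceil$ draws. For $k \geq 3$ the output $(k-1)/P_k$ is
pivotal and unbiased, and has variance $\mu^2/(k-2)$. The expected number of
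draws is below $k/\mu + 1$.

When the aim is a small chance of failure, another multiple of $1/P_k$ does
better~\cite{mendoh2010,fenghr2018}. For $\epsilon \in (0,1)$ set
\begin{equation}
\label{EQN:constants}
c_\epsilon = \frac{1-\epsilon^2}{2\epsilon}\ln\frac{1+\epsilon}{1-\epsilon},
\qquad
\delta_k = \prob_\mu\left(\left|\frac{c_\epsilon k}{\mu P_k} - 1\right|
 > \epsilon\right).
\end{equation}
The numbers $\delta_1,\delta_2,\ldots$ do not depend on $\mu$, and they decrease
strictly to 0 (see Section~\ref{SEC:failure}). Define
\[
\kappa(\epsilon,\delta) = k + \frac{\delta_k - \delta}{\delta_k - \delta_{k+1}}
\quad \text{when } \delta_{k+1} < \delta \leq \delta_k,
\]
and $\kappa(\epsilon,\delta) = 1$ when $\delta > \delta_1$. Choosing at random
between two adjacent values of $k$, as in~\cite{huber2016}, gives the following
algorithm.

\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{\tilted} \\
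\multicolumn{2}{l}{{\em Input:} $\epsilon,\delta$ \quad {\em Output:} $\hat\mu$} \\
\midrule
1) & $\kappa \leftarrow \kappa(\epsilon,\delta)$ \\
2) & $K \leftarrow \lfloor\kappa\rfloor + \berndist(\kappa - \lfloor\kappa\rfloor)$ \\
3) & Take Poisson draws until $P_K$ is found \\
4) & $\hat\mu \leftarrow c_\epsilon K/P_K$ \\
\bottomrule
\end{tabular}
\end{center}

This is a pivotal $(\epsilon,\delta)$-approximation with
$\mean_\mu[T] < \kappa(\epsilon,\delta)/\mu + 1$. The two main results are the
matching lower bounds.

\begin{theorem}
\label{THM:failure}
Let $\epsilon,\delta \in (0,1)$. Every pivotal $(\epsilon,\delta)$-approximation
satisfies
\[
\mean_\mu[T] \geq \kappa(\epsilon,\delta)/\mu \quad \text{for every } \mu > 0.
\]
So at no $\mu$ does it use a full draw fewer on average than \tilted{}.
\end{theorem}

\begin{theorem}
\label{THM:variance}
Let $0 < \sigma < 1$. Every pivotal estimate with
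$\mean_\mu[(\hat\mu/\mu - 1)^2] \leq \sigma^2$ satisfies
$\mean_\mu[T] \geq (1 + \sigma^{-2})/\mu$ for every $\mu > 0$. For $v > 0$, every
unbiased pivotal estimate with variance at most $v\mu^2$ satisfies
\[
\mean_\mu[T] \geq (2 + 1/v)/\mu \quad \text{for every } \mu > 0.
\]
At the variance of \gpas{}, where $v = 1/(k-2)$, this bound is $k/\mu$.
\end{theorem}

\subsection{Earlier estimates and bounds}

For a Poisson process watched in continuous time, Girshick, Rubin, and
Sitgreaves~\cite{girshickrs1955} noted that stopping at the $k$th point gives
relative error guarantees that do not involve the rate. Three kinds of
optimality result bear on procedures of this type.

The first kind fixes the sampling rule. Mendo and Hernando~\cite{mendoh2010}
considered Bernoulli trials that are stopped at the $k$th success. They showed
for $k \geq 3$ that the best confidence any output can guarantee as the success
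probability goes to 0 is $1 - \delta_k$, and they found the constant
$c_\epsilon$. The same constant is used to tilt Gamma estimates
in~\cite{fenghr2018,huber2022}. H\'ajek's convolution theorem~\cite{hajek1970}
assumes an asymptotic form of the pivotal property, and also treats a given
sequence of experiments.

The second kind allows any stopping rule, but measures performance at the worst
value of the parameter. Stein and Wald~\cite{steinw1947} proved such a result
for intervals for a normal mean, and Kiefer's invariance
theorem~\cite{kiefer1957} is the general tool. Results of this kind leave room
for an estimate that is much faster at the value of $\mu$ that a user actually
faces. Example~\ref{EX:nonpivotal} gives such an estimate, so
Theorem~\ref{THM:failure} is false without the word pivotal.

The third kind is Wolfowitz's sequential form of the Cram\'er--Rao
inequality~\cite{wolfowitz1947}. It allows any regular stopping rule and holds
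at each $\mu$, giving $\mean_\mu[T] \geq 1/(v\mu)$ for unbiased estimates. The
fixed sample version is the benchmark used in~\cite{huber2016}. This bound falls
short of \gpas{} by more than $2/\mu$ draws, which is unbounded as
$\mu \rightarrow 0$. It also says nothing about the chance of failure.

Theorems~\ref{THM:failure} and~\ref{THM:variance} allow any stopping rule, hold
at each $\mu$, and leave a gap of less than one draw. They are proved in
Section~\ref{SEC:method}. Section~\ref{SEC:applications} applies them, and
carries the method over to exponential and normal draws.

\section{The method}
\label{SEC:method}

For a pivotal estimate, changing $\mu$ rescales the density of the output. The
same change can be computed from the likelihood ratio of the draws. Comparing
the two shows that the density can fall off quickly near a point only if the
runs that end at that point see many events. The proofs average this local
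constraint, with weights chosen so that nothing is lost for \gpas{}.

Fix a pivotal estimate and one value of $\mu$, and write $\prob$ and $\mean$ for
$\prob_\mu$ and $\mean_\mu$. Assume that $\mean[T] < \infty$, since otherwise
there is nothing to prove. Set
\[
S = X_1 + \cdots + X_T, \qquad V = \mu T, \qquad L_s = s^S e^{-(s-1)V}.
\]
Wald's equation and the likelihood ratio identity for stopping times give the
following.

\begin{fact}
\label{FCT:wald}
$\mean[S] = \mean[V] = \mu\mean[T]$. For every $s > 0$, the density of
$\prob_{s\mu}$ with respect to $\prob$ on ${\cal F}_T$ is $L_s$.
\end{fact}

Call the estimate {\em smooth} if $\ln(\hat\mu/\mu)$ has a positive, twice
continuously differentiable density $\psi$ with $|\psi'| + |\psi''| \leq C\psi$.
Here and below, $C$ is a finite constant that may change from line to line.

Any pivotal estimate can be made smooth without changing $T$. Let $\xi$ be
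independent of everything else, with density proportional to
$\exp(-\sqrt{1+x^2})$, and for $\eta > 0$ put
\begin{equation}
\label{EQN:smoothing}
\hat\mu_\eta = \hat\mu e^{\eta\xi}.
\end{equation}
The density of $\eta\xi$ is bounded and obeys the required derivative bound,
which is preserved by convolution. So $\hat\mu_\eta$ is a smooth pivotal
estimate. Each theorem is proved for smooth estimates first.

\begin{lemma}
\label{LEM:compare}
Suppose the estimate is smooth. For a constant $c > 0$, let $W = c\mu/\hat\mu$,
and write the density of $W$ under $\prob$ as $g(w)/w$. Then for almost every
$w > 0$ and all $u > 0$,
\[
g(u) \geq g(w)\,\mean[L_{u/w} \mid W = w].
\]
\end{lemma}

\begin{proof}
Since the estimate is pivotal, under $\prob_{s\mu}$ the variable $sW$ has density
$g(w)/w$, and so $W$ has density $g(sw)/w$. By Fact~\ref{FCT:wald}, this density
is also $\mean[L_s \mid W = w]\,g(w)/w$. Fix a regular conditional distribution
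of $(S,V)$ given $W$. For $w$ outside a single null set,
$g(sw) = g(w)\mean[L_s \mid W = w]$ for all rational $s > 0$. Let
$s \rightarrow u/w$, and use the continuity of $g$ and Fatou's lemma.
\end{proof}

\subsection{The chance of failure}
\label{SEC:failure}

Measure the distance from $w$ to 1 by
\[
d(w) = w - 1 - \ln w.
\]
For $t > 0$, let $a_t < 1 < b_t$ be the two solutions of $d(w) = t$. Set
\[
\rho(t) = \frac{1}{1 - a_t} + \frac{1}{b_t - 1}, \qquad
p_t = \frac{b_t - 1}{b_t - a_t},
\]
so that $p_t a_t + (1 - p_t)b_t = 1$. Note that $|d'(w)| = |w-1|/w$. Hence if $W$
has density $g(w)/w$, then $D = d(W)$ has density
\begin{equation}
\label{EQN:G}
\frac{g(a_t)}{1 - a_t} + \frac{g(b_t)}{b_t - 1} = \rho(t)G(t),
\quad \text{where } G(t) = p_t g(a_t) + (1 - p_t)g(b_t).
\end{equation}
Given $D = t$, the chance that $W = a_t$ is $p_t g(a_t)/G(t)$.

When $W \sim \gammadist(k,k)$, the function $g(w)$ is proportional to
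$e^{-kd(w)}$, so the density of $D$ is proportional to $\rho(t)e^{-kt}$. Let
$F_k$ be the corresponding cumulative distribution function.

Now take $W = c_\epsilon\mu/\hat\mu$. The relative error is at most $\epsilon$ in
absolute value exactly when $W \in [a,b]$, where $a = c_\epsilon/(1+\epsilon)$
and $b = c_\epsilon/(1-\epsilon)$. By~\eqref{EQN:constants}, $b - a = \ln(b/a)$,
so $d(a)$ and $d(b)$ have a common value $r > 0$. Therefore
\begin{equation}
\label{EQN:success}
\{|\hat\mu/\mu - 1| \leq \epsilon\} = \{D \leq r\}, \qquad
\delta_k = 1 - F_k(r).
\end{equation}
The ratio of the densities of $F_{k+1}$ and $F_k$ is strictly decreasing, which
gives $\delta_{k+1} < \delta_k$. The law of large numbers gives
$\delta_k \rightarrow 0$.

\begin{lemma}
\label{LEM:rho}
The function $\rho$ is decreasing and log-convex, and is integrable on $(0,1)$.
\end{lemma}

\begin{proof}
As $t$ grows, $a_t$ falls and $b_t$ rises, so $\rho$ decreases. Let
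$2y = \ln(b_t/a_t) = b_t - a_t$. Differentiating gives $2\,dy/dt = \rho$, which
shows integrability. It also gives $d(\ln\rho)/dt = (1/2)\,d\rho/dy$, so it is
enough to show that $\rho$ is a convex function of $y$.

Solving for the endpoints gives $a_t = y\coth y - y$ and $b_t = y\coth y + y$.
With $m(y) = y\coth y - 1$,
\[
\rho = \frac{1}{y - m} + \frac{1}{y + m}, \qquad 0 < m < y, \qquad
m'' = \frac{2m}{\sinh^2 y},
\]
and both $m$ and $m'$ vanish at 0. The function $y - m$ is positive and concave,
so its reciprocal is convex. The function $n = y + m$ is convex with $n(0) = 0$
and $n'(0) = 1$, so $n \leq yn'$ and $n' \geq 1$. Also
$yn'' \leq 2y^2/\sinh^2 y \leq 2$. Hence $nn'' \leq 2n' \leq 2(n')^2$, which says
that $1/n$ is convex.
\end{proof}

Using $D$ removes $V$ from Lemma~\ref{LEM:compare}.

\begin{lemma}
\label{LEM:reduce}
Suppose the estimate is smooth. For almost every $t > 0$ and all $t' > t$,
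\begin{equation}
\label{EQN:decay}
G(t') \geq G(t)\,\mean\bigl[e^{-S(t'-t)} \mid D = t\bigr].
\end{equation}
\end{lemma}

\begin{proof}
For almost every $t$, Lemma~\ref{LEM:compare} applies at both $a_t$ and $b_t$.
Let $w$ be either of these points. Write $a' = a_{t'}$ and $b' = b_{t'}$, and
choose $q \in (0,1)$ with $qa' + (1-q)b' = w$. Since $\ln x = x - 1 - d(x)$,
\[
q\ln a' + (1-q)\ln b' - \ln w = t - t'.
\]
By the inequality between arithmetic and geometric means,
\[
qL_{a'/w} + (1-q)L_{b'/w} \geq L_{a'/w}^{q}L_{b'/w}^{1-q} = e^{-S(t'-t)},
\]
where the terms in $V$ cancel by the choice of $q$.

Let $\ell$ be the affine function that agrees with $g$ at $a'$ and $b'$. Then
Lemma~\ref{LEM:compare} gives
\[
\ell(w) = qg(a') + (1-q)g(b') \geq g(w)\,\mean\bigl[e^{-S(t'-t)} \mid W = w\bigr].
\]
Average this over $w = a_t$ and $w = b_t$ with weights $p_t$ and $1 - p_t$. The
left side becomes $\ell(1) = G(t')$. The right side becomes that
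of~\eqref{EQN:decay}, by the conditional distribution of $W$ given
after~\eqref{EQN:G}.
\end{proof}

The main step turns~\eqref{EQN:decay} into a bound that involves only
$\mean[S]$. It is stated for a general $\rho$ so that it can be used again in
Section~\ref{SEC:applications}.

\begin{lemma}
\label{LEM:main}
Let $\rho:(0,\infty) \rightarrow (0,\infty)$ be decreasing, log-convex, and
integrable on $(0,1)$. Let $F_k$ be the distribution function with density
proportional to $\rho(t)e^{-kt}$. Suppose that $D$ has density $\rho G$ with $G$
continuous, that $S$ is an integrable integer valued random variable, and
that~\eqref{EQN:decay} holds for almost every $t$ and all $t' > t$. Then for
every integer $k \geq 1$ and every $r > 0$,
\begin{equation}
\label{EQN:main}
\prob(D \leq r) \leq F_k(r) + (F_{k+1}(r) - F_k(r))(\mean[S] - k).
\end{equation}
\end{lemma}

\begin{proof}
Write $F = F_k$, $\bar F = 1 - F$, $f = F'$, and $\theta = F_{k+1}(r) - F(r)$.
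Note that $0 < \theta \leq \bar F(r)$.

\medskip\noindent{\em Step 1: a linear inequality.}
Let $H = \rho G/f$, which is a constant multiple of $G(t)e^{kt}$, and let
$\Delta(t) = H(t)\mean[S - k \mid D = t]$. Then $Hf$ is the density of $D$, and
$\int \Delta f = \mean[S] - k$. For $x > 0$ and any integer $j$, Bernoulli's
inequality gives $x^j \geq 1 - j(1-x)$. Using this in~\eqref{EQN:decay} with
$x = e^{t-t'}$ and $j = S - k$ shows that for almost every $t$,
\begin{equation}
\label{EQN:linear}
H(t') \geq H(t) - \Delta(t)(1 - e^{t-t'}) \quad \text{for all } t' > t.
\end{equation}

\medskip\noindent{\em Step 2: the weights.}
Let $\beta(t) = F(\min\{t,r\})\bar F(\max\{t,r\})$, the kernel in Hoeffding's
covariance formula. For $t \neq r$,
\[
\beta'(t) = f(t)[\ind(t < r) - F(r)].
\]
Since $f(t)e^{-t}$ is proportional to the density of $F_{k+1}$, integration by
parts gives
\[
\int_0^\infty \beta(t)e^{-t}\,dt = \int_0^\infty \beta'(t)e^{-t}\,dt
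 = \theta\int_0^\infty f(t)e^{-t}\,dt.
\]
So a function $\Phi$ can be defined by either of the formulas
\begin{equation}
\label{EQN:Phi}
\Phi(t) = \int_0^t (\theta f(u) - \beta(u))e^{-u}\,du
 = \int_t^\infty (\beta(u) - \theta f(u))e^{-u}\,du.
\end{equation}

Because $f$ is decreasing, $F/f$ is increasing and tends to 0 at 0. Because $f$
is log-convex, $\bar F(t)/f(t) = \int_0^\infty f(t+u)/f(t)\,du$ is nondecreasing.
Hence the continuous function $\beta/f$ is nondecreasing on $(0,\infty)$ and
tends to 0 at 0. It follows that $\Phi(t) > 0$ for all $t > 0$: use the first
formula in~\eqref{EQN:Phi} if $\beta(t)/f(t) \leq \theta$, and the second
otherwise. Define
\[
\alpha(t) = \theta f(t)e^{-t}/\Phi(t) > 0.
\]
Two properties of $\alpha$ are needed:
\begin{equation}
\label{EQN:alpha}
\alpha\beta - \beta' \geq 0 \text{ for } t \neq r, \qquad
\alpha\beta - \beta' \leq Cf \text{ for all large } t.
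\end{equation}

The first is clear for $t > r$, where $\beta' < 0$. For $t < r$, integration by
parts in~\eqref{EQN:Phi} gives
\[
\Phi(t) = \theta F(t)e^{-t} + (\theta - \bar F(r))\int_0^t F(u)e^{-u}\,du
 \leq \theta F(t)e^{-t},
\]
and so $\alpha \geq f/F = \beta'/\beta$.

For the second, $\Phi > 0$ forces $\beta/f$ to exceed $\theta$ somewhere. So there
are $t_0 > r$ and $\theta' > \theta$ with $\beta \geq \theta' f$ on
$[t_0,\infty)$. On that interval $-\beta'/\beta = f/\bar F \leq h$, where
$h = f(r)/\bar F(r)$. Therefore, for $t \geq t_0$,
\[
\Phi(t) \geq \left(1 - \frac{\theta}{\theta'}\right)
 \int_t^\infty \beta(u)e^{-u}\,du
 \geq \left(1 - \frac{\theta}{\theta'}\right)\frac{\beta(t)e^{-t}}{1+h}.
\]
This gives $\alpha\beta \leq Cf$. Since $|\beta'| \leq f$, \eqref{EQN:alpha}
holds.

\medskip\noindent{\em Step 3: averaging.}
Let $A(t) = \exp(-\int_r^t \alpha)$, which is positive and decreasing, and let
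$\nu = (\alpha\beta - \beta')A \geq 0$. Differentiation gives
$(\beta A)' = -\nu$ and $(\Phi A)' = -\beta Ae^{-t}$. Both $\beta A$ and $\Phi A$
vanish at infinity, so
\[
\int_t^\infty \nu(t')\,dt' = \beta(t)A(t), \qquad
\int_t^\infty (1 - e^{t-t'})\nu(t')\,dt' = e^t\Phi(t)A(t),
\]
where the second formula uses integration by parts. Set
\[
J(t) = \frac{1}{A(t)}\int_t^\infty H(t')\nu(t')\,dt' \geq 0.
\]
As $A$ is decreasing, \eqref{EQN:alpha} gives $J(t) \leq C\int_t^\infty Hf$ for
large $t$. So $J$ is finite and locally absolutely continuous, and it tends to 0
at infinity.

Integrating~\eqref{EQN:linear} against $\nu(t')/A(t)$ gives
$J \geq H\beta - \Delta e^t\Phi$ almost everywhere. Since
$\alpha e^t\Phi = \theta f$,
\[
J' = \alpha J - H(\alpha\beta - \beta') \geq H\beta' - \theta\Delta f
\]
almost everywhere. The right side is integrable on $(0,\infty)$, and its integral
over $(t_1,t_2)$ is at most $J(t_2) - J(t_1) \leq J(t_2)$. Letting
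$t_1 \rightarrow 0$ and $t_2 \rightarrow \infty$ gives
\[
\prob(D \leq r) - F(r) = \int_0^\infty H\beta'
 \leq \theta\int_0^\infty \Delta f = \theta(\mean[S] - k). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:failure}]
Let $D = d(c_\epsilon\mu/\hat\mu)$, and let $r$ be as in~\eqref{EQN:success}. By
Lemmas~\ref{LEM:rho}, \ref{LEM:reduce}, and~\ref{LEM:main},
inequality~\eqref{EQN:main} holds for $D_\eta = d(c_\epsilon\mu/\hat\mu_\eta)$ at
every threshold $r' > r$. As $\eta \rightarrow 0$, $D_\eta \rightarrow D$ almost
surely, so $\prob(D \leq r) \leq \liminf_\eta \prob(D_\eta \leq r')$. Letting
$r'$ decrease to $r$ shows that~\eqref{EQN:main} holds for $D$ as well.

Suppose $\delta_{k+1} < \delta \leq \delta_k$. Then~\eqref{EQN:success} and
Fact~\ref{FCT:wald} give
\[
1 - \delta \leq 1 - \delta_k + (\delta_k - \delta_{k+1})(\mu\mean[T] - k),
\]
which rearranges to $\mu\mean[T] \geq \kappa(\epsilon,\delta)$.

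For $\delta > \delta_1$ it is enough to show that $\prob(S = 0) = 0$. When
$S = 0$ and $s < 1$, $L_s \geq 1$. So for every $x > 0$,
\[
\prob(S = 0,\ \hat\mu > x) \leq \prob_{s\mu}(\hat\mu > x) = \prob(\hat\mu > x/s).
\]
Let $s \rightarrow 0$, and then let $x \rightarrow 0$.
\end{proof}

\subsection{The variance}

For Theorem~\ref{THM:variance} the weights come from a coupling of two Gamma
distributions. Let $\gamma_k$ be the density of $\gammadist(k,1)$. The following
is standard.

\begin{fact}
\label{FCT:betagamma}
If $B_1 \sim \gammadist(i,1)$ and $B_2 \sim \gammadist(j,1)$ are independent,
then $B_1 + B_2 \sim \gammadist(i+j,1)$ and
$B_1/(B_1 + B_2) \sim \betadist(i,j)$ are independent. In particular, the
product of independent $\gammadist(i+j,1)$ and $\betadist(i,j)$ variables is
$\gammadist(i,1)$.
\end{fact}

\begin{lemma}
\label{LEM:coupling}
For every real $k > 2$ there are random variables $Z \sim \gammadist(k-2,1)$ and
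$W_0 \sim \gammadist(k,1)$ with the following property. Given $W_0 = w$, the
variable $Z$ has a density $q_w$ on $(0,w)$ of the form
\[
q_w(z) = \frac{1}{z^2}\int_0^z (z-u)\nu_w(u)\,du, \quad \text{with } \nu_w \geq 0.
\]
\end{lemma}

\begin{proof}
Let $B \sim \gammadist(k-1,1)$ and $E \sim \gammadist(1,1)$ be independent, and
set
\[
W_0 = B + E, \qquad Z = Be^{-E/(k-2)}.
\]
Since $e^{-E/(k-2)} \sim \betadist(k-2,1)$, Fact~\ref{FCT:betagamma} gives both
marginal distributions. It also gives $\prob(B \leq b \mid W_0 = w) = (b/w)^{k-1}$
for $0 < b < w$.

Given $W_0 = w$, the variable $Z = Be^{(B-w)/(k-2)}$ increases from 0 to $w$ with
$B$. Put $x = b/(k-2)$. The conditional distribution function $Q$ of $Z$ is then
described by $Q \propto x^{k-1}$ and $z \propto xe^x$, where the constants are
positive and depend only on $k$ and $w$. Let $\partial$ be the operator
$z\,d/dz = [x/(1+x)]\,d/dx$. Then
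\[
\partial Q \propto \frac{x^{k-1}}{1+x}, \qquad
\partial^2 Q \propto \frac{x^{k-1}(k-1+(k-2)x)}{(1+x)^3},
\]
and so
\[
z\,\partial^2 Q \propto \left(\frac{x}{1+x}\right)^2 \cdot \frac{e^x}{1+x}
 \cdot x^{k-2} \cdot (k-1+(k-2)x).
\]
All four factors are positive and increasing.

Let $R(z) = z^2q_w(z) = z\,\partial Q$. Both $R$ and
$R' = \partial Q + \partial^2 Q$ vanish at 0, and
$R'' = (z\,\partial^2 Q)'/z \geq 0$. So $\nu_w = R''$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:variance}]
Let $Y = \hat\mu/\mu$, and suppose $\mean[Y^2] < \infty$. The first goal is to
show that for every real $k > 2$,
\begin{equation}
\label{EQN:tangent}
\mean[S] - k \geq (k-1)\bigl(1 - (k-1)\mean[(Y-1)^2]\bigr).
\end{equation}
Under~\eqref{EQN:smoothing}, the first two moments of $Y$ converge as
$\eta \rightarrow 0$. So assume the estimate is smooth.

Let $W = (k-2)/Y$, with density $\varphi(w) = g(w)/w$. This time put
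$H = \varphi/\gamma_k$ and $\Delta(w) = H(w)\mean[S - k \mid W = w]$, so that
$\int \Delta\gamma_k = \mean[S] - k$. By Lemma~\ref{LEM:compare} and
$e^x \geq 1 + x$, for almost every $w$ and all $u > 0$,
\begin{align*}
H(u) &\geq H(w)\,\mean\bigl[(u/w)^{S-k}e^{(u-w)(1-V/w)} \mid W = w\bigr] \\
 &\geq H(w) + \Delta(w)\ln(u/w) + \Xi(w)(u-w),
\end{align*}
where $\Xi(w) = H(w)\mean[1 - V/w \mid W = w]$ is finite. The two ends agree at
$u = w$, so their derivatives agree there, and $H'(w) = \Delta(w)/w + \Xi(w)$.
Eliminating $\Xi$ leaves
\[
H(u) - H(w) - H'(w)(u-w) + \Delta(w)\,d(u/w) \geq 0.
\]
For $u < w$, Taylor's formula turns this into
\begin{equation}
\label{EQN:taylor}
\int_u^w (z-u)\left[H''(z) + \frac{\Delta(w)}{z^2}\right]dz \geq 0.
\end{equation}

Before averaging~\eqref{EQN:taylor}, check integrability. Smoothness gives
$|\varphi'| \leq C\varphi/w$ and $|\varphi''| \leq C\varphi/w^2$. Also
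\[
\frac{\gamma_k'}{\gamma_k} = \frac{k-1}{w} - 1, \qquad
\frac{\gamma_k''}{\gamma_k} = \frac{(k-1)(k-2)}{w^2} - \frac{2(k-1)}{w} + 1.
\]
Let $N = \gamma_kH' - \gamma_k'H$. Each of $\gamma_k|H''|$, $|\gamma_k''|H$, and
$(1 + 1/w)|N|$ is then at most $C\varphi(w)(1 + w^{-2})$, which is integrable
because $\mean[Y^2] < \infty$. Since $N' = \gamma_kH'' - \gamma_k''H$ is
integrable, $N$ has limits at 0 and at infinity. Both limits are 0, because
$(1 + 1/w)|N|$ is integrable. Hence $\int \gamma_kH'' = \int \gamma_k''H$.

Take $(Z,W_0)$ from Lemma~\ref{LEM:coupling}. Since
$z^2\gamma_{k-2}(z) = (k-1)(k-2)\gamma_k(z)$, the variable $Z^2H''(Z)$ is
integrable. So for almost every $w$, Fubini's theorem applies
when~\eqref{EQN:taylor} is integrated against $\nu_w(u)$ over $(0,w)$. The
result is
\[
\Delta(w) \geq -\mean[Z^2H''(Z) \mid W_0 = w].
\]
Integrating against $\gamma_k(w)$ gives
\begin{align*}
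\mean[S] - k &\geq -(k-1)(k-2)\int \gamma_kH''
 = -(k-1)(k-2)\,\mean\left[\frac{\gamma_k''(W)}{\gamma_k(W)}\right] \\
 &= -(k-1)\,\mean[(k-1)Y^2 - 2(k-1)Y + k - 2],
\end{align*}
which is~\eqref{EQN:tangent}.

If $\mean[(Y-1)^2] \leq \sigma^2 < 1$, take $k = 1 + \sigma^{-2}$. The right side
of~\eqref{EQN:tangent} is then nonnegative, so $\mu\mean[T] = \mean[S] \geq k$.
If $\hat\mu$ is unbiased with variance at most $v\mu^2$, apply this to
$\hat\mu/(1+v)$, whose mean squared relative error is at most
$\sigma^2 = v/(1+v)$.
\end{proof}

\section{Applications}
\label{SEC:applications}

Theorem~\ref{THM:failure} shows how much room is left in the existing schemes.

\begin{example}
For $(\epsilon,\delta) = (0.1,10^{-6})$, \gpas{} uses $k = 2561$~\cite{huber2016},
and tilting lowers this to $k = 2380$~\cite{huber2022}. For a numerical
comparison, $\rho(t) = \sqrt{2/t}\,(1 + t/6 + O(t^2))$ near 0, so $F_k$ is
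approximately $\gammadist(1/2,k-1/6)$. With $r \approx 0.0050308$, this
approximation gives $\kappa \approx 2378.3$. So rescaling the output captures
almost all of the possible gain, and changing the stopping rule is worth less
than one draw over \tilted{}.
\end{example}

The application in~\cite{huber2016} is to the Tootsie Pop Algorithm
(\tpa{})~\cite{hubers2014}. Each run of \tpa{} returns a Poisson count whose mean
is the logarithm of a ratio of normalizing constants. By
Theorem~\ref{THM:failure}, no pivotal $(\epsilon,\delta)$-approximation of this
logarithm that is built from the counts saves a full run on average over
\tilted{}, for any model.

Whether part of the last draw can be saved by changing the error distribution is
not settled here. If the distribution is kept, then none of it can.

\begin{lemma}
Let $k \geq 2$. Suppose an estimate has the same relative error distribution as
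\gpas{} with parameter $k$, for every $\mu > 0$. Then for every $\mu$, its number
of draws is stochastically at least that of \gpas{}.
\end{lemma}

\begin{proof}
Let $R = (k-1)/\hat\mu \sim \gammadist(k,\mu)$. If $\prob(R > T) > 0$, then there
are integers $n$ and $j$ and a real $x > n$ with
$p = \prob(T = n,\ S = j,\ R > x) > 0$. By Fact~\ref{FCT:wald},
\[
\prob_{s\mu}(R > x) \geq p\,s^je^{-(s-1)\mu n}.
\]
The left side is $O(s^{k-1}e^{-s\mu x})$ as $s \rightarrow \infty$, a
contradiction. So $T \geq \lceil R \rceil$ almost surely, and $\lceil R \rceil$
has the distribution of $\lceil P_k \rceil$.
\end{proof}

The next example shows that the bound of Theorem~\ref{THM:failure} depends on the
pivotal property. As with Hodges' superefficient estimate, the idea is to favor
one value of the parameter.

\begin{example}
\label{EX:nonpivotal}
Fix $\mu_0 > 0$, and let $\epsilon \rightarrow 0$. Write $z_p$ for the point
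exceeded by a standard normal with probability $p$. Since
$c_\epsilon = 1 + O(\epsilon^2)$, the central limit theorem gives
$\epsilon^2\kappa(\epsilon,\delta) \rightarrow z_{\delta/2}^2$. This limit is
above $6.63$ for $\delta = 0.01$, and below $12.6$ for $\delta = 0.0004$.

Let $k = \lceil 5.5/\epsilon^2 \rceil$ and $\hat\mu_1 = k/P_k$. If
$|\hat\mu_1/\mu_0 - 1| \leq \epsilon$, output $\hat\mu_1$. Otherwise, output the
result of \tilted{}$(\epsilon,0.0004)$ run on fresh draws.

The chances that $\hat\mu_1 < (1-\epsilon)\mu$ and that
$\hat\mu_1 > (1+\epsilon)\mu$ do not depend on $\mu$. Each tends to the normal
tail probability at $\sqrt{5.5}$, which is below $0.0096$. When $\mu \geq \mu_0$,
an accepted $\hat\mu_1$ can fail only by being too small. When $\mu \leq \mu_0$,
it can fail only by being too large. So for small $\epsilon$, the chance of
failure is below $0.0096 + 0.0004 = 0.01$ for all $\mu$. On the other hand,
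\[
\limsup_{\epsilon \rightarrow 0}\ \epsilon^2\mu_0\,\mean_{\mu_0}[T]
 \leq 5.5 + 2(0.0096)(12.6) < 5.75.
\]
For small $\epsilon$, this $(\epsilon,0.01)$-approximation therefore has
$\mean_{\mu_0}[T] < 0.87\,\kappa(\epsilon,0.01)/\mu_0$.
\end{example}

For the two continuous distributions below there is no partly used last draw,
and the bounds are attained exactly.

\begin{example}
Suppose the draws $Y_1,Y_2,\ldots$ are iid exponential with rate $\mu$. The
likelihood ratio is again $L_s$, now with $S = T$ and
$V = \mu(Y_1 + \cdots + Y_T)$, and $\mean[S] = \mean[V] = \mean[T]$.
Section~\ref{SEC:method} used nothing else about the draws. So both theorems hold
with $\mean_\mu[T]$ in place of $\mu\mean_\mu[T]$.

Thus at every $\mu$, the least expected number of draws for a pivotal
$(\epsilon,\delta)$-approximation is exactly $\kappa(\epsilon,\delta)$. Also, for
an integer $k \geq 3$, the estimate $(k-1)/(Y_1 + \cdots + Y_k)$ has the least
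variance among all unbiased pivotal estimates with $\mean_\mu[T] \leq k$ for even
one value of $\mu$.
\end{example}

\begin{example}
Suppose the draws $Z_1,Z_2,\ldots$ are iid $\normaldist(\mu,1)$ with
$\mu \in \real$. Let $\hat\mu$ be a real valued sequential estimate that stops
almost surely for every $\mu$, and for which the distribution of $\hat\mu - \mu$
does not depend on $\mu$. Let $k$ be a positive integer. If
$\mean_\mu[T] \leq k$ for one value of $\mu$, then for every $\epsilon > 0$,
\begin{equation}
\label{EQN:normal}
\prob(|\hat\mu - \mu| \leq \epsilon) \leq
\prob\left(\left|\frac{Z_1 + \cdots + Z_k}{k} - \mu\right| \leq \epsilon\right).
\end{equation}
So for these estimates, the bound of Stein and Wald~\cite{steinw1947} needs
control of the expected sample size at only one point.

To prove this, add $\eta\xi$ to $\hat\mu$, so that $W = \mu - \hat\mu$ has a
positive continuous density $g$. Let $M = \sum_{i \leq T}(Z_i - \mu)$. The proof
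of Lemma~\ref{LEM:compare}, with shifts in place of scalings, gives
\[
g(u) \geq g(w)\,\mean\bigl[e^{(u-w)M - (u-w)^2T/2} \mid W = w\bigr]
\]
for almost every $w$ and all $u$. The variable $D = W^2/2$ has density $\rho G$,
where $\rho(t) = \sqrt{2/t}$ and $G(t) = [g(\sqrt{2t}) + g(-\sqrt{2t})]/2$.

For $w = \pm\sqrt{2t}$ and $t' > t$, average over $u = \pm\sqrt{2t'}$ with the
weights that give $u$ mean $w$. The exponent then has mean $-T(t'-t)$. As in
Lemma~\ref{LEM:reduce}, the inequality between means, followed by an average over
the two values of $w$, gives~\eqref{EQN:decay} with $S = T$. This $\rho$ meets the
conditions of Lemma~\ref{LEM:main}, and $F_k(\epsilon^2/2)$ is the right side
of~\eqref{EQN:normal}. Applying that lemma, and removing the smoothing as in the
proof of Theorem~\ref{THM:failure}, gives~\eqref{EQN:normal}.
\end{example}

\end{document}
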